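# Folly to Be Wise: How Much Can Conversation About Payoffs Hurt?

Claude

*Autonomous unpublished manuscript*

Cao and Hirshleifer showed by example that reports of past payoffs can lower welfare in a model of informational cascades, and that delaying the reports can raise it. We determine how far these effects go when there are two projects and bounded private signals about one binary attribute. Suppose the strongest good and bad signals are equally strong. Then any additional information arriving after the first decision preserves at least 1/4 of the long-run gain from observing actions alone. If repeated adoption eventually makes the attribute public, at least $\sqrt2-1$ of that gain is preserved. Both constants are best possible. With lopsided signals there is no such protection. The gains with no reports, and with reports delayed by $0,1,\dots,N$ periods, can simultaneously approximate any prescribed fractions of the full-information gain.

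> …where ignorance is bliss,
> 'Tis folly to be wise.
>
> —Thomas Gray, "Ode on a Distant Prospect of Eton College"

## 1 Introduction

An individual who hears how earlier choices turned out makes a better decision. He may also rely less on his own information, so that his successors learn less from him. Cao and Hirshleifer (2002, Section 4; see also Cao, Han and Hirshleifer (2011)) give an example in which the second effect dominates. Reporting payoffs lowers long-run welfare, while reporting them one period late raises it.

Their example leaves the size of these effects open. It also keeps the payoffs of the risky project hidden, although those are the payoffs that would eventually settle the question on which individuals are privately informed. We ask how much of the benefit of observational learning can be destroyed by additional information, whether any can be destroyed when all payoffs are reported, and how welfare can depend on the reporting lag.

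As in their example, there are two projects, and private signals concern a single binary attribute. The answers depend on the shape of those signals.

Suppose first that signals are *balanced*, meaning that the strongest good signal and the strongest bad signal are equally strong. Every symmetric signal is balanced. Then any information supplied to the second and later individuals preserves at least one quarter of the long-run gain from observing actions. This covers public announcements, selective payoff reports, and private conversation about signals. If repeated adoption eventually makes the attribute public, the guarantee rises to $\sqrt2-1\approx0.414$. In both cases we find the exact worst-case fraction for every signal strength.

With lopsided signals, reporting all payoffs can destroy almost the entire gain, and a lag of one period can restore it. More generally, we can prescribe the gain under each of finitely many lags, together with the gain under no reporting, and find one economy that approximately delivers them all. For instance, among lags of up to a thousand periods, society may be nearly efficient when the lag is prime and learn almost nothing otherwise.

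That more information can hurt social learners is well known. Bikhchandani, Hirshleifer and Welch (1992) show this for public disclosures. Le, Subramanian and Berry (2016) find that more accurate reviews need not make wrong cascades less likely. Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022) find that more informative rating systems need not speed up learning. Sato and Shimizu (2026) show that a Blackwell improvement in private signals can lower later individuals' payoffs. Bikhchandani, Hirshleifer, Tamuz and Welch (2024) survey the field. We know of no earlier sharp bound on the share of the gain that can be lost.

The closest general bound is due to Kartik, Lee, Liu and Rappoport (2024), building on Lobel and Sadler (2015). They show that long-run welfare is at least the lowest welfare obtainable by splitting the prior into beliefs at which private signals are useless. Our Lemma 1 adapts this idea. That floor alone gives no positive fraction of the gain from observing actions: near the edge of a cascade, the gain it guarantees tends to zero while the actual gain need not. We therefore apply it after the first decision, and prove a matching ceiling on what actions alone can achieve. The martingale treatment of public beliefs follows Smith and Sørensen (2000), and the premature abandonment of a good project goes back to Rothschild (1974).

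Section 2 gives an example of nearly total harm. Section 3 presents the model and the sharp bounds. Section 4 treats reporting lags, and Section 5 concludes. Proofs of the propositions and the corollary are in the Appendix.

## 2 Payoff Reports and Lost Gains: Definitions and an Illustrative Example

Individuals $1,2,\dots$ choose in turn between projects Y and Z. Each sees a private signal and all earlier choices. In the *action-only regime* he sees nothing else. Under *lag $d$*, Individual $i$ also sees the payoffs of Individuals $1,\dots,i-1-d$.

**Definition:** *The **long-run gain** $G$ of a regime is the limit of Individual $i$'s expected payoff, less the expected payoff of the project that is best under the prior.*

This is also the limit of the discounted average gain as the discount factor approaches one. We write $G_A$ for the action-only gain, $G_d$ for the gain under lag $d$, and $G^*$ for the gain from knowing the state.

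For the example, let Y have mean payoff $\theta\in\{0,1\}$ and let Z pay a known $z\in(0,1)$. An individual prefers Y when his payoff-weighted odds
$$r=\frac{(1-z)\Pr(\theta=1)}{z\Pr(\theta=0)}$$
exceed one. Fix $t\in(0,1)$ and a positive integer $n$, and let the prior odds be $r_0=t^{1-1/(2n)}$.

If $\theta=0$, each individual privately receives a warning with probability $1-t$, and Y always pays zero. If $\theta=1$, there are no warnings, and Y pays $1/p$ with probability $p=1-t^{1+1/n}$ and zero otherwise.

A warned individual chooses Z. Suppose Individual $i$ is unwarned, all his predecessors chose Y, and he has heard of $j$ payoffs, all zero. His odds are then $t$ raised to the power
$$1-\frac1{2n}-i+j\Big(1+\frac1n\Big),$$
so he chooses Y when this number is negative.

*No reports.* Here $j=0$, so Y is chosen until someone is warned. That individual's choice reveals $\theta=0$. The long-run choice is correct with probability one.

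*Immediate reports.* If the first payoff is zero, Individual 2's exponent is $1/(2n)>0$. He chooses Z whatever his signal, and so does everyone after him. A good project survives only with probability $p$.

*A lag of one period.* Now $j=i-2$ for $i\ge2$, and the exponent is negative for all $i\le n+2$. A good project gets $n+2$ trials, and one positive payoff establishes it for good.

With $t=0.99$ and $n=1000$,
$$G_A/G^*=1,\qquad G_0/G^*\approx0.01,\qquad G_1/G^*>0.9999.$$
If also $z=0.99$, immediate reports cut the probability of a correct long-run choice from 100 percent to about 2 percent.

The harm does not depend on lottery-like payoffs. Take any $r_0\ge1$, and any two payoff distributions for Y with a common finite support and likelihood ratios at least $\ell$. Let $R_j$ be $r_0$ times the likelihood ratio of the first $j$ payoffs, and let $J$ be the first $j$ with $R_j<1$. Since $J$ is finite almost surely when $\theta=0$, the usual change of measure gives
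$$\Pr(J<\infty\mid\theta=1)=E[R_J\mid\theta=0]/r_0\ge\ell/r_0.$$
On each path with $J$ finite, Individual $J+1$ starts a permanent cascade on Z once $t$ is close enough to one. Thus with rare warnings, noisy payoffs and a nearly neutral prior, immediate reports almost always kill a good project that imitation alone would have kept.

## 3 How Much of the Gain Can Be Lost?

### 3.1 The Economic Setting

A state $\omega$ is drawn from a finite set according to a common prior. Given $\omega$, successive adoptions of a project yield independent draws from a finite payoff distribution with mean $v_Y(\omega)$ or $v_Z(\omega)$. The projects' values may be correlated. Let $X=v_Y-v_Z$. Individuals maximize their expected payoffs, and ties are always broken in favor of the same project.

Private signals concern an attribute $\theta=\theta(\omega)\in\{0,1\}$. Given $\omega$, they are independent of one another and of the payoff draws, with a common distribution that depends only on $\theta$. Write $P_0,P_1$ for probabilities given $\theta=0,1$, and $E_0$ for expectation given $\theta=0$.

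Signals are informative and take finitely many values, each of which is possible under both values of $\theta$. The likelihood ratio $\lambda(\sigma)=P_1(\sigma)/P_0(\sigma)$ has
$$\max\lambda=1/q,\qquad \min\lambda=s,\qquad q,s\in(0,1).$$
Signals are **balanced** if $q=s$.

Let $U=E[X\theta]$ and $V=-E[X(1-\theta)]$. We label the attribute so that $U,V>0$. If this is impossible, one project is optimal for both values of $\theta$, so $G_A=0$ and the bounds below are trivial.

A **regime** specifies an increasing public record $F_0\subset F_1\subset\cdots$, where $F_i$ includes the actions $a_1,\dots,a_i$. Individual $i$ knows $F_{i-1}$ and his signal $\sigma_i$, which is independent of $F_{i-1}$ given $\omega$. Individual 1 knows only his signal. Later individuals may know anything else in addition, whether publicly or privately.

**Definition:** *A regime is **revealing** if the limiting public record almost surely determines $\theta$ on the event that Y is adopted infinitely often.*

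By the law of large numbers, a regime is revealing if every payoff of Y eventually becomes public and the distribution of those payoffs determines $\theta$. The same holds for independent noisy public reports of the payoffs, provided their distribution determines $\theta$.

### 3.2 Implications

**Proposition 1** *In the setting of Section 3.1:*

*(i) every regime satisfies $G\ge C_1G_A$, where*
$$C_1=\frac{(1-q)(1-s)(1+qs)}{2(1-qs)^2};$$

*(ii) every revealing regime satisfies $G\ge C_2G_A$, where*
$$C_2=\frac{(1-q)(1+qs)}{2(1-qs)}.$$

*For balanced signals,*
$$C_1=\frac{1+q^2}{2(1+q)^2}>\frac14,\qquad C_2=\frac{1+q^2}{2(1+q)}\ge\sqrt2-1.$$

The intuition is as follows. Learning cannot stop before beliefs reach the edge of a cascade. Observing actions can do better than this minimum, because the last informative action may carry beliefs well past the edge. Additional information can remove that overshoot. However, it cannot interfere with the first decision. Successive decisions in a run are less and less informative, so the first decision limits the overshoot of the initial run. This accounts for the factor 2 in both formulas. The other factors measure what can be lost once the run is broken.

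Since $1-qs\le(1-q)+(1-s)$, the constant $C_2$ can be near zero only if $1-q$ is much smaller than $1-s$. Nearly total harm in a revealing regime therefore requires the kind of lopsidedness seen in Section 2.

For balanced signals, neither bound can be improved at any signal strength.

**Proposition 2** *Fix $q=s\in(0,1)$ and $\eta>0$. Consider economies with two independent projects, each with two states and two payoffs, and a symmetric five-valued private signal about Y whose extreme likelihood ratios are $q$ and $1/q$. Among these there is:*

*(i) an economy with $G_A>0$ in which publishing Individual 1's payoff, and no other, gives $G\le(C_1+\eta)G_A$;*

*(ii) an economy with $G_A>0$ in which publishing all payoffs immediately is revealing and gives $G_0\le(C_2+\eta)G_A$.*

Letting $q\to1$ in (i), and taking $q=\sqrt2-1$ in (ii), shows that $1/4$ and $\sqrt2-1$ are the best uniform constants. These are statements about ratios, and in the extremal economies both gains are small.

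The most familiar signals enjoy a stronger guarantee.

**Corollary** *If private signals are binary and symmetric, every revealing regime satisfies $G\ge G_A$.*

The example of Cao and Hirshleifer has such signals. Its long-run harm therefore depends on hiding the payoffs of Y. Any informative public report of each of those payoffs, however noisy, removes it. Their footnote 15, which allows very noisy reports, thus does not extend to the long-run limit when the reports are public.

## 4 Welfare Can Follow Any Pattern Over Finitely Many Lags

In a fixed economy, very long lags are harmless. The first $d+1$ individuals behave as in the action-only regime, and expected payoffs never fall along the queue (Lemma 1). Hence $\liminf_{d\to\infty}G_d\ge G_A$. Over a finite range of lags, however, every pattern can be approximated.

**Proposition 3** *Let $N\ge0$, $\eta>0$ and $g_A,g_0,\dots,g_N\in[0,1]$. There is an economy as in Section 3.1, with independent projects and a binary private signal about Y only, in which every lag is revealing and*
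$$\left|\frac{G_A}{G^*}-g_A\right|<\eta,\qquad \left|\frac{G_d}{G^*}-g_d\right|<\eta\quad(d=0,\dots,N).$$

The signals in this economy are lopsided but bounded, and the number of states depends on $N$ and $\eta$. The extra states have a negligible effect on payoffs: Y is worth almost exactly $\theta$, and Z almost exactly $1/2$. As in the example of Cao and Hirshleifer, news about these small differences matters because it tips close decisions.

The construction plays two effects of delay against each other. A longer lag lets more people adopt Y before the first discouraging report, and their choices build confidence in Y. A longer lag also means that more reports about Z are still to come when society switches to Y, and these can undo the switch. A brief fall in Z's reputation thus causes a lasting switch only if the lag is neither too short nor too long. By choosing the depth and duration of the fall we can select exactly one lag. A sequence of such falls selects any finite set of lags.

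## 5 Conclusion

With two projects and balanced private signals about one binary attribute, information arriving after the first decision can cost society at most three quarters of its gain from observing actions. If adoption eventually reveals the attribute, the largest share is $2-\sqrt2$. Both limits are sharp. With lopsided signals the loss can be nearly total, and the welfare effect of one reporting lag places no restriction on that of the next.

We have not shown that the constants of Proposition 1 are best possible when $q\ne s$. We also leave open whether similar guarantees hold with more projects, or with separate private signals about each project.

## Appendix

In the action-only regime, let
$$r_i=\frac UV\cdot\frac{P_1(a_1,\dots,a_i)}{P_0(a_1,\dots,a_i)},\qquad r_0=\frac UV.$$
The first action, and hence $r_1$, is the same in every regime. In any regime let $S_i=E[X\mathbf 1\{a_i=Y\}]$, so that $G=\lim S_i-(U-V)^+$.

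**Lemma 1** *In every regime $S_i$ is nondecreasing, and its limit satisfies*
$$S\ge\alpha V E_0[(r_1-q)^+],\qquad \alpha=\frac{1-s}{1-qs}.$$
*In a revealing regime, $\alpha$ can be replaced by 1.*

**Proof:** Let $U_i=E[X\theta\mid F_i]$, $V_i=-E[X(1-\theta)\mid F_i]$ and $X_i=U_i-V_i$. These bounded martingales converge to $U_\infty,V_\infty,X_\infty$. Individual $i$ could decide on the basis of $F_{i-1}$ alone, and his action is recorded in $F_i$. Therefore
$$E[X_{i-1}^+]\le S_i\le E[X_i^+].$$
So $S_i$ increases to $S=E[X_\infty^+]$.

Fix a set $B$ of signals. After seeing $F_{i-1}$, Individual $i$ could also use the rule of choosing Y exactly when $\sigma_i\in B$. Hence
$$S_i\ge E\max\{X_{i-1}^+,\ P_1(B)U_{i-1}-P_0(B)V_{i-1}\}.$$
Letting $i\to\infty$ gives
$$P_1(B)U_\infty-P_0(B)V_\infty\le X_\infty^+\quad\text{almost surely.}$$
Taking $B$ to consist of a most favorable signal shows that $U_\infty-qV_\infty\le0$ on $\{X_\infty\le0\}$. Taking $B$ to be the complement of a least favorable signal shows that $sU_\infty-V_\infty\ge0$ on $\{X_\infty>0\}$. Now
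$$\alpha(U_\infty-qV_\infty)=X_\infty-\frac{1-q}{1-qs}(sU_\infty-V_\infty),$$
so on both events
$$X_\infty^+\ge\alpha(U_\infty-qV_\infty)^+.\tag{1}$$

Suppose the regime is revealing. Whenever $a_i=Z$, optimality gives $E[X\mid F_{i-1},a_i]\le0$. These conditional expectations converge to $X_\infty$. So on $\{X_\infty>0\}$ all late individuals choose Y, and the limiting record determines $\theta$. On this event $U_\infty-qV_\infty$ equals $X_\infty$ or $qX_\infty$. Thus (1) holds with 1 in place of $\alpha$.

Finally, Jensen's inequality conditional on $a_1$ gives
$$E[(U_\infty-qV_\infty)^+]\ge\sum_{a}\big(UP_1(a_1=a)-qVP_0(a_1=a)\big)^+=VE_0[(r_1-q)^+].\quad\|$$

**Lemma 2** *Let $k=qs$ and $T=(1-k)/(1+k)$. If $r_0>1$, then $G_A\le TV$. If $r_0\le1$, then*
$$G_A\le\frac{2T}{1-q}\,VE_0[(r_1-q)^+].$$

**Proof:** Individual $i$ compares $r_{i-1}\lambda(\sigma_i)$ with 1. Averaging over the signals that lead to each action, we get $r_i\ge1$ after Y and $r_i\le1$ after Z. Hence $S_i=VE_0[(r_i-1)^+]$.

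Under $P_0$ the process $r_i$ is a martingale. It can move only from points of $[q,1/s]$, and only by a factor in $[s,1/q]$. If $r_0\notin[q,1/s]$, then $G_A=0$. Otherwise $r_i$ stays in $[k,1/k]$, where convexity gives
$$(r-1)^+\le\frac{r-k}{1+k},\tag{2}$$
with equality at both endpoints. For $r_0>1$ this yields
$$G_A/V\le\frac{r_0-k}{1+k}-(r_0-1)=\frac{1-kr_0}{1+k}\le T.$$

Now let $q\le r_0\le1$, so that $G_A=\lim S_i$. Let $\rho\le1$ be the factor by which a first choice of Z multiplies the odds.

*Case I: $r_0\rho<q$.* A first choice of Z starts a permanent cascade. Let $r'\ge1$ be the odds after a first choice of Y, and let $\pi=P_0(a_1=Y)$. By (2), and because $(r'-k)/(r'-q)$ decreases in $r'$,
$$S_i/V\le\pi\,\frac{r'-k}{1+k}\le\frac{T}{1-q}\,\pi(r'-q)=\frac T{1-q}E_0[(r_1-q)^+].$$

*Case II: $r_0\rho\ge q$.* Here $E_0[(r_1-q)^+]=r_0-q$. Fix $i\ge1$, and let $r^*$ be the odds after $i$ initial choices of Z. Then $r^*\le r_0\rho<1$, since $\rho<1$ when $r_0=1$.

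Each choice of Z multiplies the odds by the $P_0$-mean of $\lambda$ over the signals that lead to Z. As the odds fall, this set gains signals with higher $\lambda$. Every factor along the run is therefore at least $\rho$. Since the odds do not move from below $q$,
$$r^*\ge q\rho\ge q^2/r_0.\tag{3}$$

Let $\pi$ be the $P_0$-probability that at least one of the first $i$ individuals chooses Y. Stopping the martingale at the first such choice, or at $i$, gives $r_0\ge(1-\pi)r^*+\pi$. That is, $\pi\le(r_0-r^*)/(1-r^*)$. Applying (2) on the event that someone chooses Y, and using $r^*\ge k$,
$$\frac{S_i}V\le\frac{r_0-(1-\pi)r^*-\pi k}{1+k}=\frac{r_0-r^*+\pi(r^*-k)}{1+k}\le T\,\frac{r_0-r^*}{1-r^*}.$$
The last fraction is nonincreasing in $r^*$. By (3),
$$\frac{S_i}V\le T(r_0-q)\frac{r_0+q}{r_0-q^2}\le\frac{2T}{1-q}(r_0-q),$$
because $(r_0+q)/(r_0-q^2)$ decreases in $r_0\ge q$. $\|$

**Proof of Proposition 1:** We have $C_2=(1-q)/(2T)$ and $C_1=\alpha C_2$. For $r_0\le1$, both parts follow from Lemmas 1 and 2.

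Let $r_0>1$. For (i), exchange the names of the projects and replace $\theta$ by $1-\theta$. This inverts $r_0$ and exchanges $q$ with $s$. It leaves the gains and $C_1$ unchanged, so the previous case applies. For (ii), Lemma 1 gives
$$G\ge V(r_0-q)-V(r_0-1)=V(1-q),$$
while Lemma 2 gives $G_A\le TV$.

When $q=s$, the two numerical bounds are equivalent to $(1-q)^2>0$ and $(q-\sqrt2+1)^2\ge0$. $\|$

**Proof of the Corollary:** If Individual 1 ignores his signal, then $G_A=0$. Otherwise, the odds at which an individual follows his signal form the interval $[q,1/q)$ or $(q,1/q]$, according to the tie rule. The action-only odds thus move between two values $qr$ and $r$, with $r\in[1,1/q]$, until they are absorbed at $q^2r$ or $r/q$. Starting from $r$, the martingale property gives
$$E_0[(r_\infty-1)^+]=\frac{r-q^2r}{r/q-q^2r}\Big(\frac rq-1\Big)=\frac{1+q}{1+q+q^2}(r-q)\le r-q.$$
If $r_0=r$, this is at most $E_0[(r_1-q)^+]$. If $r_0=qr$, the first action leads either to $r$ or to a cascade on Z, and the same conclusion follows by conditioning on that action. Lemma 1 completes the proof. $\|$

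**Proof of Proposition 2:** Let $M=\log(1/q)$. We construct economies indexed by $h\to0$.

*Signals.* With probability $h$ the signal is *strong*: a symmetric binary signal with log likelihood ratio $\pm M$. With probability $h^{1/2}$ it is *blank*, with log likelihood ratio 0. Otherwise it is *ordinary*: a symmetric binary signal with log likelihood ratio $\pm M'$, where $M'=M-h^{3/4}$. Call a signal *good* if its log likelihood ratio is positive.

Let $-\gamma$, $\mu$ and $\mu-\Delta$ be the log likelihood ratios of the events "anything but a strong good signal," "good," and "good or blank." The likelihood ratio of an event is the $P_0$-average of the ratios of its members. It follows that
$$\gamma\asymp h,\qquad 0<\mu-M'=O(h^{7/4}),\qquad\Delta\asymp h^{1/2}.$$
Put $\tau=h^{3/2}$, and let $\pi=hq/(1+q)$ be the $P_0$-probability of a strong good signal.

*Projects.* Let $v_Y=\theta$. Project Z always pays $v_Z$, which is independent of $\theta$. It equals $1/2+\tau$ with probability $1-h^{5/4}$, and $1/2-\tau(h^{-5/4}-1)$ otherwise. Its mean is $1/2$. Choose the prior on $\theta$ so that
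$$\log r_0=-M+\gamma+\tau.$$
Note that $V$ stays bounded away from zero.

*Actions only.* Write $x=\log r$. Individual 1 chooses Y only on a strong good signal. If he chooses Z, then $x=-M+\tau$, and Individual 2 behaves in the same way. Two choices of Z give $x=-M+\tau-\gamma<-M$, a permanent cascade. So Y is tried with $P_0$-probability $(2+o(1))\pi$, and its first adoption takes $x$ to a value $\xi\in\{\gamma+\tau,\tau\}$. For small $h$,
$$\mu-M'<\xi\quad\text{and}\quad\xi+\mu-M'<\Delta.\tag{4}$$

At $x\in(0,M')$ an individual chooses Y on a good or blank signal. At $x\in(-M',0)$ he chooses Y only on a good signal. By (4), the first two rows below lie in the former interval and the last two in the latter. Symmetry of the signals gives the transitions.

| $x$ | after Y | after Z |
|---|---|---|
| $\xi+\mu-\Delta$ | $\xi+2\mu-2\Delta$ (cascade) | $\xi-\Delta$ |
| $\xi$ | $\xi+\mu-\Delta$ | $\xi-\mu$ |
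| $\xi-\Delta$ | $\xi+\mu-\Delta$ | $\xi-\mu$ |
| $\xi-\mu$ | $\xi$ | $\xi-2\mu+\Delta$ (cascade) |

The process is absorbed almost surely at odds $q^{\pm2}+o(1)$, where (2) is asymptotically an equality. Since it starts from odds $1+o(1)$,
$$G_A=(2+o(1))\,\pi V\,\frac{1-q^2}{1+q^2}.\tag{5}$$

*With reports.* The event that $v_Z$ is low contributes $O(h^{5/4})=o(\pi)$ to the gain, so suppose $v_Z=1/2+\tau$. Publishing this payoff multiplies the payoff-weighted odds by $(1-2\tau)/(1+2\tau)<e^{-4\tau}$. If Individual 1 chooses Z, his payoff therefore takes $x$ from $-M+\tau$ to below $-M$, and Y is never tried. If he chooses Y, the odds become $e^{\gamma+\tau}$. It remains to specify Y's payoffs. Put $q'=qe^{-2(\gamma+\tau)}$.

For (i), let Y pay either $1/(1-q')$ or $-q'/(1-q')$. The higher payoff has probability $1/(1+q')$ if $\theta=1$, and $q'/(1+q')$ if $\theta=0$. The mean is $\theta$. Individual 1's payoff moves the odds to $e^{\gamma+\tau}/q'>1/q$ or to $e^{\gamma+\tau}q'<q$. Either value starts a permanent cascade. Hence
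$$G=(1+o(1))\,\pi V\,\frac{1-q}{1+q}.$$

For (ii), let Y pay zero if $\theta=0$. If $\theta=1$, let it pay zero with probability $q'$ and $1/(1-q')$ otherwise. A positive first payoff reveals $\theta=1$. A zero takes the odds below $q$, and the subsequent payoff of Z lowers them further. The $P_1$-probability of a strong good signal is $\pi/q$, and $U=(q+o(1))V$. Hence
$$G_0=(1+o(1))\,\pi V(1-q).$$

Dividing by (5) gives the limits $C_1$ and $C_2$. $\|$

The next lemma shows that a project's reputation can be made to follow a prescribed path with high probability.

**Lemma 3** *Let $(c_j)_{j\ge0}$ be an eventually constant sequence and let $\zeta>0$. There is a project with finitely many states and payoffs, and a distinguished state of prior probability above $1-\zeta$, with the following property. In that state the payoff is constant, and the posterior mean value $\hat c_j$ after $j$ payoffs satisfies $\sup_j|\hat c_j-c_j|<\zeta$.*

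**Proof:** Let $c$ be the final value of the sequence. Finite linear combinations of the sequences $(p^j)_{j\ge0}$, $0<p<1$, form an algebra that separates indices and vanishes at no index. By the Stone–Weierstrass theorem, they are uniformly dense among sequences tending to zero. Choose $f(j)=\sum_{l=1}^Lf_lp_l^j$, with each $f_l\ne0$, uniformly within $\zeta/2$ of $c_j-c$.

In the distinguished state the payoff is always $c$. Each other state $l=1,\dots,L$ has prior probability $\nu$. In state $l$ the payoff is $c$ with probability $p_l$, and $c+f_l/[\nu(1-p_l)]$ otherwise, so its mean is $c+f_l/\nu$. After $j$ payoffs equal to $c$,
$$\hat c_j=c+\frac{f(j)}{1-L\nu+\nu\sum_lp_l^j}.$$
This converges to $c+f(j)$ uniformly in $j$ as $\nu\to0$. $\|$

**Proof of Proposition 3:** The parameters are $A>0$, $\zeta\in(0,1/8)$, $\beta\in(0,1)$, an integer $I'$, and $\epsilon>0$. They are chosen in that order, and order symbols refer to $\epsilon\to0$.

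*Step 1: The economy.* Let $K=(N+2)^2$. For each $D\subset\{0,\dots,N\}$ define a sequence $(b^D_m)_{m\ge0}$ as follows. For each $e\in D$ there is a block of $e+1$ consecutive indices, called *gate $e$*, on which $b^D_m=e+1$. Elsewhere $b^D_m=K$. The gates appear in decreasing order of $e$, and each is immediately preceded by $N+2$ indices with value $K$.

We use Lemma 3 to build two independent *side components*. The one for Y follows the sequence $(0,-K,-K,\dots)$. For Z, nature first draws a set $D$ that contains each $d$ with probability $g_d$. The component then follows
$$c_m=\tfrac12-K+b^D_m.$$
Translate these finitely many components slightly, preserving the bounds in Lemma 3, so that different sets $D$ have disjoint payoff supports. The first payoff of Z then reveals $D$. Since $c_0=1/2$ for every $D$, the prior mean is within $\zeta$ of $1/2$.

Let $\theta$ be equally likely to be 0 or 1, independently of the side components. Project Z pays $1/2$ plus $\epsilon$ times a draw from its side component. Project Y pays a main part plus $\epsilon$ times a draw from its side component. The main part is $1/2$ with probability $1-\beta$. Otherwise it is $1/2+(\theta-1/2)/\beta$, which we call a *verdict*. For small $\epsilon$, both parts can be read from their sum, so every lag is revealing. We have $X=\theta-1/2+O(\epsilon)$ and $G^*=1/4+O(\epsilon)$.

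The private signal is H, with log likelihood ratio $4\epsilon$, or L, with log likelihood ratio $-A$. Thus
$$P_0(L)=\frac{e^{4\epsilon}-1}{e^{4\epsilon}-e^{-A}}=O(\epsilon),\qquad P_1(L)=e^{-A}P_0(L).$$

*Step 2: The decision rule.* Call a history *regular* if both side components are in their distinguished states, all signals so far are H, and no verdict has occurred. Consider an individual after a regular history of bounded length. Suppose he has seen $n$ adoptions of Y, $j$ payoffs of Y and $m$ payoffs of Z. We claim that for small $\epsilon$ he chooses Z on signal L, and that on signal H
$$\text{he chooses Y if and only if } j=0 \text{ or } n\ge b^D_m.\tag{6}$$

Argue by induction along the history. Each earlier choice of Y revealed an H, and each earlier choice of Z revealed nothing. The likelihood of the history factors over $\theta$ and the two side components. With his own H, his posterior mean of $\theta$ is $1/2+(n+1)\epsilon+o(\epsilon)$. His expectation of $X/\epsilon$ is therefore within $2\zeta+o(1)$ of
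$$n+\tfrac12-b^D_m+K\,\mathbf 1\{j=0\}.$$
This is a half-integer and $2\zeta<1/4$, which proves (6). With signal L, his expectation of $X$ tends to $1/(1+e^A)-1/2<0$. These estimates require only that $n$ be bounded, and they are uniform in $j$ and $m$.

*Step 3: The regular history under lag $d\le N$.* The first $d+1$ individuals choose Y. Everyone after them has $j\ge1$. As long as $n<K$, they choose Z whenever the index $m$ is outside the gates. Gates $e>d$ come first. They are passed without an adoption of Y, because $n=d+1<e+1$.

Consider a gate $e\le d$ with first index $m_0$, and let $i$ be the first individual with $m=m_0$. The index rises by at most one per period. So his $d$ immediate predecessors had positive indices just before the gate, and they chose Z. Their payoffs are reported next. Individuals $i,\dots,i+d$ therefore have indices $m_0,\dots,m_0+d$.

If $e=d$, all $d+1$ of them choose Y. No payoff of Z then remains unreported. The index stays at $m_0+d$, inside the gate, and all later individuals on the regular history choose Y.

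If $e<d$, exactly $e+1$ of them choose Y. The index then leaves the gate, and choices of Z resume.

When $d\in D$, the first gate with $e\le d$ is gate $d$, so the regular history settles on Y. When $d\notin D$, every gate is passed. In that case $n\le1+2+\dots+(d+1)<K$ throughout, as required.

Hence there is a date $I$, depending only on $N$, with the following property on regular histories. If $d\in D$, everyone from $I$ onward chooses Y. If $d\notin D$, then by date $I$ all payoffs of Y are public and the index is past the last gate.

*Step 4: Gains under lags.* The history is regular through date $I$ except with probability at most $2\zeta+I\beta+O(\epsilon)$. Suppose it is regular.

If $d\notin D$, Step 2 shows that all later individuals choose Z whatever their signals. If $d\in D$, a verdict occurs within $I'$ further periods, except with probability at most $(1-\beta)^{I'}+O(\epsilon)$. Once it is reported, everyone chooses Y exactly when $\theta=1$.

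Outside these exceptional events, Y is the long-run choice exactly when $d\in D$ and $\theta=1$. Since $D$ is independent of $\theta$,
$$|G_d-g_d/4|\le2\zeta+I\beta+(1-\beta)^{I'}+O(\epsilon).\tag{7}$$

*Step 5: The action-only gain.* The prior mean of Y's side component minus Z's is within $2\zeta$ of $-1/2$. So $\log r_0\in(-4\epsilon,0)$ for small $\epsilon$. While signals are H, individuals follow them and $\log r$ rises by $4\epsilon$ per period. After $A/(4\epsilon)+O(1)$ periods it passes $A$, and a cascade on Y begins.

An L that arrives while $\log r<A-4\epsilon$ sends $\log r$ below $-4\epsilon$ and starts a cascade on Z. An L in the remaining $O(1)$ periods has probability $O(\epsilon)$. The probability of settling on Y is thus
$$(1-P_\theta(L))^{A/(4\epsilon)}+o(1).$$
This tends to $\exp[-A/(e^A-1)]$ when $\theta=1$, and to $e^{-A}$ times that number when $\theta=0$. Therefore
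$$G_A/G^*\to\varphi(A)=(1-e^{-A})\exp\Big(-\frac A{e^A-1}\Big).$$
The function $\varphi$ is continuous, and tends to 0 as $A\to0$ and to 1 as $A\to\infty$. Choose $A$ with $|\varphi(A)-g_A|<\eta/2$. Then choose $\zeta$, $\beta$ and $I'$ so that the first three terms on the right of (7) sum to less than $\eta/8$. Any sufficiently small $\epsilon$ gives the result. $\|$
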